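\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The Exact Limit of Semi-Random Graph Clustering under Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the semi-random stochastic blockmodel, a graph on $n$ nodes contains hidden clusters of size at least $K$. The edge density is at least $p$ inside clusters and at most $q$ elsewhere, and an adversary may add edges inside clusters and delete other edges. Chen, Sanghavi and Xu showed that a convex program recovers the clusters when $\theta=K(p-q)/\sqrt{np(1-q)}$ exceeds a large constant, and they suggested that no efficient method does much better. For $K=o(n)$, the evidence for this has been conditional or confined to restricted classes of algorithms.

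We prove that the program is optimal among all algorithms, with the exact constant, once we drop an assumption that it does not need: full independence of the edges. Let the edges be only $k$-wise independent, with $k$ anywhere from logarithmic to polynomially large. If $\theta>2$, the program, suitably tuned, recovers every cluster exactly. If $\theta<2$, no algorithm, whatever its running time, finds a constant fraction of even one cluster. This holds for sparse and dense graphs and for any number of clusters and unaffiliated nodes, along the whole threshold except for polylogarithmic margins. In dense graphs the range of $k$ is best possible up to its exponent.
\end{abstract}

\section{Introduction}

This paper studies the following question: given a graph on $n$ nodes whose edge density is $p$ inside hidden clusters of size $K$ and $q<p$ elsewhere, how small can $p-q$ be if a robust method is still to find the clusters? Chen, Sanghavi and Xu~\cite{CSX} gave a convex program that succeeds when
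\begin{equation}\label{eq:theta}
\theta:=\frac{K(p-q)}{\sqrt{n\,p(1-q)}}
\end{equation}
exceeds a large constant and $K\le n/\log^4 n$. Their guarantee allows unequal cluster sizes, nodes outside all clusters, and the monotone adversary of~\cite{FK}. They proved a nearly matching converse for $K=\Theta(n)$. For smaller clusters they suggested that the condition on $\theta$ is necessary for efficient algorithms.

There are two obstacles to proving such a converse.
\begin{itemize}
\item {\bf Exhaustive search does better.} With independent edges, maximum likelihood needs only $\theta^2\gtrsim (K/n)\log n$~\cite{CX}, and a monotone adversary does not affect it.
\item {\bf Running time is hard to exploit.} An unconditional lower bound against all polynomial-time algorithms is beyond current complexity theory.
\end{itemize}
The two methods also differ in how much independence they use. Exhaustive search relies on a union bound over exponentially many clusterings. The convex program relies on one spectral norm and polynomially many sums, all controlled by moments of order $O(\log n)$. We show that this difference accounts for the whole gap between them.

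\subsection{Our Contributions}

We keep the model of~\cite{CSX}, but require only that every $k$ potential edges be independent. We find the information-theoretic threshold of this model. It is
\begin{equation}\label{eq:threshold}
\frac{p-q}{\sqrt{p(1-q)}}=\frac{2\sqrt n}{K}.
\end{equation}
Above it, the convex program recovers all clusters as soon as $k$ is of order $\log n$ (Theorem~\ref{thm:upper}). Below it, no estimator locates a constant fraction of any cluster, even when $k$ is a small power of $K^2p(1-q)/n$ (Theorem~\ref{thm:converse}). We also show that the barrier disappears when $k$ is of order $p(1-q)\log^2 n/(p-q)^2$ (Theorem~\ref{thm:largek}).

Theorem~\ref{thm:converse} is the main result. We construct one random graph that carries many independent clusterings in a symmetric way. From the point of view of each clustering, the graph is a legal instance of the model, and all the other clusterings are part of the noise. The main tool is a correction theorem (Proposition~\ref{prop:correct}): a random graph with suitably bounded cumulants can be made \emph{exactly} $k$-wise independent by light resampling with a very small bias. It applies even when a triangle count distinguishes the uncorrected graph from an independent one, as happens here.

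Section~\ref{sec:algo} gives the algorithm, Section~\ref{sec:model} the model, and Section~\ref{sec:main} the results. Sections~\ref{sec:pf1} to~\ref{sec:pf3} contain the proofs.

\subsection{Related Work}

\begin{table}[h]
\caption{Converses for clustering when $p(1-q)\sim q(1-q)$; $c$ is a small constant}\label{tab}
\centering
\begin{tabular}{rlll}
\hline
Paper & Model & Algorithms ruled out & Range\\
\hline
\cite{CSX} & independent, $K=\Theta(n)$ & all & $\theta\le c$\\
\cite{CX} & independent & all & $\theta^2\le c(K/n)\log n$\\
\cite{CX,HWX} & independent & specific convex programs & $\theta\le c$\\
\cite{SW,CMSW} & independent, planted partition & low-degree polynomials & $\theta<1$\\
\cite{BB} & semi-random, dense, one cluster & efficient ones, under a conjecture & $\theta\le 1/\mathrm{polylog}\,n$\\
This paper & semi-random, $k$-wise independent & all & $\theta<2$\\
\hline
\end{tabular}
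\end{table}

\subsubsection{Lower bounds}
Table~\ref{tab} lists the closest converses. The value $\theta=1$ is the Kesten--Stigum threshold, predicted in~\cite{DKMZ} to be the computational limit when there is no adversary. Chin, Mossel, Sohn and Wein~\cite{CMSW} confirm this for low-degree polynomials with up to $n^{1/2-\eps}$ clusters. With more than $\sqrt n$ clusters a different threshold applies~\cite{CMSW,CGV}; we do not treat that regime.

Robustness is known to change statistical limits. Moitra, Perry and Wein~\cite{MPW} show that a monotone adversary moves the weak recovery threshold for two clusters at bounded degree. Steinhardt~\cite{St} obtains an information-theoretic barrier at clique size $\sqrt n$, against an adversary who may insert arbitrary edges outside the clique. The idea that robustness can turn a computational barrier into a statistical one is taken from that paper. Our adversary cannot insert any edge outside the clusters.

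\subsubsection{Quiet planting and limited independence}
The factor two between the Kesten--Stigum bound and the spectral bound appears in work on certification~\cite{BKW,BBKMW}, where hardness rests on the low-degree conjecture. From~\cite{BBKMW} we borrow the idea of hiding a clustering inside the bulk of the spectrum by making it equitable, so that the number of edges from a node to a cluster does not fluctuate. The difficulty of planting many clusters quietly is discussed in~\cite{KVWX}. Alon and Nussboim~\cite{AN} studied $k$-wise independent random graphs and showed that logarithmic independence preserves spectral bounds. What moment matching implies about computation is examined in~\cite{HKK,Mao}.

\section{Algorithm}\label{sec:algo}

Let $A$ be the adjacency matrix, with $A_{ii}=1$. The \emph{cluster matrix} $Y^*$ has $Y^*_{ij}=1$ if $i$ and $j$ lie in a common cluster, and $Y^*_{ij}=0$ otherwise. With $\|\cdot\|_*$ the nuclear norm, the program of~\cite{CSX} is, after rescaling,
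\begin{equation}\label{eq:prog}
\max_{Y\in[0,1]^{n\times n}}\ \sum_{i,j}(A_{ij}-t)Y_{ij}-\lambda\|Y\|_* .
\end{equation}
That paper takes $t$ in the middle half of $[q,p]$ and $\lambda=48\sqrt{nt(1-t)}$. We change only these two numbers. Throughout, $\eps\in(0,1)$ is fixed and $v:=p(1-q)$. We set
\begin{equation}\label{eq:tuning}
t=q+\frac{\eps}{10}(p-q),\qquad \lambda=\Big(2+\frac{\eps}{3}\Big)\sqrt{nv}.
\end{equation}
Neither the number nor the sizes of the clusters are needed.

\section{The Blockmodel with Limited Independence}\label{sec:model}

\begin{defn}[$k$-wise generalized stochastic blockmodel (GSBM)]
Among $n$ nodes there are $r\ge1$ disjoint clusters, each of size at least $K$. The other nodes are unaffiliated. A pair inside a cluster is an edge with probability at least $p$, and any other pair with probability at most $q<p$. The edge indicators of any $k$ pairs are independent.
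\end{defn}

\begin{defn}[Semi-random $k$-wise GSBM]
After seeing the clusters and a graph from the $k$-wise GSBM, a possibly randomized adversary may add edges inside clusters and delete any other edges.
\end{defn}

For $k=\binom n2$ these are the models of~\cite{CSX}. The converse uses \emph{random clusters with parameters $(r,K)$}, where $rK\le n$. This means that each node independently receives a label, equal to each of $1,\dots,r$ with probability $K/n$ and to $0$ (unaffiliated) otherwise. The case $rK=n$ is the planted partition model, and $r=1$ is the planted dense subgraph model.

\section{Main Results: Performance Guarantees and a Converse}\label{sec:main}

In all statements $n$ is sufficiently large in terms of $\eps$. The constant $C_\eps$ depends only on $\eps$, and the other constants are absolute.

\subsection{A Monotone Lemma}

The following reduction from~\cite{CSX} remains valid under limited independence.

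\begin{lem}\label{lem:mono}
A graph $A$ from the semi-random $k$-wise GSBM can be coupled with a $k$-wise independent graph $A^0$ whose edge probabilities are exactly $p$ and $q$, so that $A\ge A^0$ inside clusters and $A\le A^0$ elsewhere.
\end{lem}
\begin{proof}
Start from the graph before the adversary acts, with edge probabilities $p_e$. Independently keep each edge inside a cluster with probability $p/p_e$, and fill each non-edge elsewhere with probability $(q-p_e)/(1-p_e)$. This preserves $k$-wise independence.
\end{proof}

\subsection{Main Theorems}

\begin{thm}\label{thm:upper}
Suppose $\theta\ge2+\eps$, $n/K\ge C_\eps\log n$ and $k\ge C_\eps\log n$. Under the semi-random $k$-wise GSBM, $Y^*$ is the unique solution of \eqref{eq:prog}--\eqref{eq:tuning} with probability at least $1-n^{-8}$.
\end{thm}

\begin{thm}\label{thm:converse}
Suppose $\theta\le2-\eps$, $n/K\ge C_\eps\log n$ and
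\begin{equation}\label{eq:range}
\frac{K^2p(1-q)}{n}\ge(k\log n)^{C}.
\end{equation}
Let $\mathcal C_1,\dots,\mathcal C_r$ be random clusters with parameters $(r,K)$, for any $1\le r\le n/K$. One can choose, for each outcome of the clusters, a $k$-wise independent graph with edge probabilities exactly $p$ and $q$ and an adversary, such that every set $\widehat S$ of $K$ nodes computed from the observed graph satisfies
\[
\E\max_{c\le r}|\widehat S\cap\mathcal C_c|\le\frac{2K}{\sqrt{\log n}}.
\]
\end{thm}

Under \eqref{eq:range} the random clusters all have size $(1+o(1))K$ with high probability. The two theorems therefore combine as follows.

\begin{cor}
Let the clusters be random, let $n/K$ and $k$ be $\omega(\log n)$, and assume \eqref{eq:range}. In the semi-random $k$-wise GSBM, the best probability of exact recovery that an algorithm can guarantee tends to $1$ if $\theta\ge2+\eps$, and to $0$ if $\theta\le2-\eps$.
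\end{cor}

Some upper limit on $k$ is necessary.

\begin{thm}\label{thm:largek}
Let $h=\lceil C'p(1-q)\log n/(p-q)^2\rceil$. If $K\ge8h$ and $k\ge100h\log n$, then an exhaustive search recovers $Y^*$ under the semi-random $k$-wise GSBM with probability at least $1-n^{-8}$.
\end{thm}

\subsection{Consequences and Comparison with Literature}

\subsubsection{Range of parameters}
Since $p-q\le p(1-q)$, we always have $\theta^2\le K^2p(1-q)/n$. So the threshold \eqref{eq:threshold} exists only where $K^2p(1-q)/n\ge4$ and $K\le n$. For polylogarithmic $k$, our results cover all of it except for polylogarithmic margins at these two ends. The first margin contains the planted clique problem, and by Theorem~\ref{thm:largek} it cannot be removed.

\subsubsection{The amount of independence}
Let $q$ and $\theta<2$ be constants, and let $K=n^\alpha$ with $\frac12<\alpha<1$. Recovery is impossible for $k\le(K^2/n)^{c}$, with $c>0$ absolute, and possible for $k\gtrsim(K^2/n)\log^2n$. For example, if $q=\frac12$ and $K=n^{3/4}$, the threshold is $p-q=(1+o(1))n^{-1/4}$ for all $\log n\ll k\le n^{c/2}$. With full independence it is of order $n^{-3/8}\sqrt{\log n}$~\cite{CX}.

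\subsubsection{Tighter relaxations}
It was suggested in~\cite{CSX} that stronger convex relaxations would not improve the order of the guarantee. Theorem~\ref{thm:converse} rules out even a better constant, for any method that tolerates the adversary and whose analysis uses only moments of order at most $k$. This includes analyses by trace bounds on matrices with low-degree polynomial entries. The theorem does not assert computational hardness for fully independent edges.

\subsubsection{The case $p<q$}
Complementing the graph gives the same results for clusters that are sparser than their surroundings, with $\theta=K(q-p)/\sqrt{nq(1-p)}$.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:pf1}

We use the projected noise as a dual certificate, as in~\cite{CX}, and keep track of the constant. Let $\delta=p-q$, let $J$ be the all-one matrix, and put $W=A^0-qJ-\delta Y^*$, with $A^0$ from Lemma~\ref{lem:mono}. The entries of $W$ above the diagonal are centered, $k$-wise independent, and have variance at most $v$. Its diagonal entries lie in $[0,1]$. From $\delta\le v$ and $\theta\ge2$ we get $\sqrt{nv}\ge2n/K\ge 2C_\eps\log n$.

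Let $P$ be the orthogonal projection onto the span of the cluster indicators. Each entry of $PW$ is zero or an average of at least $K$ entries of one column of $W$. Apply Lemma~\ref{lem:trace} in the appendix, with $m$ a large multiple of $\eps^{-1}\log n$, and Markov's inequality. Apply also Lemma~\ref{lem:tail} with $u=11\log n$. With probability at least $1-n^{-8}$ these give
\[
\|W\|\le\lambda,\qquad
\max_{i,j}|(PW)_{ij}|=O\Big(\sqrt{\frac{v\log n}{K}}+\frac{\log n}{K}\Big)<\frac{\eps\delta}{30}.
\]
The last step uses $\delta\ge2\sqrt{nv}/K$ and $n/K\ge C_\eps\log n$.

Put $W^\perp=(I-P)W(I-P)$. Then $P+W^\perp/\lambda$ is a subgradient of the nuclear norm at $Y^*$. So the objective at a feasible $Y$ exceeds that at $Y^*$ by at most $\langle\Gamma,Y-Y^*\rangle$, where
\[
\Gamma=A-tJ-\lambda P-W^\perp=(A-A^0)+\delta Y^*-\lambda P-\frac{\eps\delta}{10}J+(W-W^\perp).
\]
The entries of $W-W^\perp=PW+WP-PWP$ are smaller than $\eps\delta/10$ in absolute value. The matrix $\lambda P$ is supported on the clusters, with entries at most $\lambda/K\le(1-\eps/5)\delta$. Hence $\Gamma$ is positive where $Y^*=1$ and negative where $Y^*=0$. This gives $\langle\Gamma,Y-Y^*\rangle<0$ for every feasible $Y\ne Y^*$. \qed

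\section{Proof of Theorem~\ref{thm:converse}}\label{sec:pf2}

The proof has three steps. We plant several clusterings so that none creates an outlying eigenvalue. We then correct the noise formed by all but one of them, making it exactly $k$-wise independent. Finally we show that the adversary can restore the symmetry between the clusterings.

We use the parameters
\begin{gather*}
N=\frac nK,\quad \Delta=\frac{\sqrt{nv}}{K},\quad \bar q=q-\frac{\eps\Delta}{4},\quad s=\bar q(1-\bar q),\quad d=ns,\quad \rho=\sqrt{1-\eps/4},\\
M=\lceil\log n\rceil,\quad D=\lceil k\log n\rceil^2,\quad \Lambda=D^{C_1},\quad R=N\Lambda^6,\quad \eta=\Lambda^{-5},
\end{gather*}
where $C_1\ge27$ is an absolute constant fixed in Section~\ref{sec:cum}. Note that $p-q=\theta\Delta$. Condition \eqref{eq:range} gives $\Delta=o(v)$, so $0<\bar q<1$ and $s=(1+o(1))v$. We choose $C$ in \eqref{eq:range} so large that
\begin{equation}\label{eq:d}
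n\ge d\ge N^2\Lambda^{14}.
\end{equation}

\subsection{Step 1: Planting Several Clusterings}

Let $\pi$ be the law of one label. Define a kernel on labels by
\[
\varphi(a,b)=\begin{cases}\ind\{a=b\}/\pi_a-1,& r\le N/2,\\
\big(N\ind\{a=b\}-N/r\big)\ind\{a\ne0,b\ne0\},& r>N/2.\end{cases}
\]
In both cases $|\varphi|\le N$, and $\varphi(a,b)$ is within $2$ of $N\ind\{a=b\ne0\}$. For $b\sim\pi$,
\begin{equation}\label{eq:kernel}
\E_b\,\varphi(a,b)=0,\qquad \E_b\,\varphi(a,b)\varphi(b,a')=\varphi(a,a'),\qquad \E_b|\varphi(a,b)|\le2 .
\end{equation}

Draw independent labelings $\sigma^1,\dots,\sigma^M$, of which $\sigma^1$ will be the true one, and write $y^m_{ij}=\varphi(\sigma^m_i,\sigma^m_j)$. Independently draw an Erd\H{o}s--R\'enyi graph of density $\bar q$. Let $\chi_e$ be its edge indicators, centered and divided by $\sqrt s$. Then $|\chi_e|\le s^{-1/2}$, and $\E|\chi_e|^j\le s^{-(j-2)/2}$ for $j\ge2$. Define
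\[
T^m_{ij}=\frac{2y^m_{ij}}{\sqrt n}-\frac1n\sum_{a\ne i,j}\big(y^m_{ia}\chi_{aj}+y^m_{ja}\chi_{ai}\big).
\]
The first term plants $\sigma^m$ at strength $\theta\approx2$. The second cancels the fluctuation in the number of edges from each node to each cluster.

Given $\sigma_i^m$ and $\sigma_j^m$, the second term is a sum of independent centered variables. They are bounded by $2N/(n\sqrt s)$ and have total variance at most $2N/n$. By Bernstein's inequality, for $u\ge1$, with probability at least $1-\exp(-u)$,
\begin{equation}\label{eq:T}
\Big|T^m_{ij}-\frac{2y^m_{ij}}{\sqrt n}\Big|\le\frac{N}{\sqrt n}\cdot O\Big(\sqrt{\frac uN}+\frac{u}{\sqrt d}\Big).
\end{equation}
Let $\widetilde T^m_e$ be $T^m_e$ truncated to $[-\sqrt s/D^2,\sqrt s/D^2]$. By \eqref{eq:d} and \eqref{eq:T}, the two differ with probability at most $\exp(-D^2)$.

Given $\chi$ and the labelings, let $G$ have independent edges with probabilities
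\begin{equation}\label{eq:G}
\bar q+\rho\sqrt s\Big(\chi_e+\sum_{m=2}^M\widetilde T^m_e\Big).
\end{equation}
These lie in $[0,1]$, because $\bar q+\rho\sqrt s\chi_e$ is at distance at least $(1-\rho)s$ from $0$ and $1$, and the remaining term is $o(s)$. The graph $G$ is independent of $\sigma^1$. Put $\xi_e=(G_e-\bar q)/\sqrt s$.

\subsection{Step 2: Making the Noise Exactly $k$-wise Independent}

From now on, a \emph{pattern} $H$ is a nonempty set of node pairs. We view it as a graph with node set $V(H)$ and no isolated nodes. It has $|H|$ edges, $c(H)$ components and cycle rank $\beta(H)=|H|-|V(H)|+c(H)$. Its \emph{weight} is
\[
w(H)=n^{-|H|/2}\,R^{\beta(H)}\Big(\frac\Lambda n\Big)^{c(H)-1}c(H)!\prod_{u\in V(H)}\gamma(\deg_Hu),
\]
where $\gamma(1)=D^{-9}$ and $\gamma(j)=j!/2$ for $j\ge2$. By \eqref{eq:d}, $w(H)\ge n^{-2|H|}$.

Recall that the joint cumulant of $V_1,\dots,V_m$ is the sum over set partitions
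\begin{equation}\label{eq:cum}
\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\E\prod_{i\in B}V_i .
\end{equation}
The absolute values of the coefficients add up to at most $m^m$. For an array $X$ indexed by pairs, write $X_H=\prod_{e\in H}X_e$, and let $\kappa_X(H)$ be the joint cumulant of $(X_e)_{e\in H}$.

\begin{prop}\label{prop:cum}
The graph $G$ satisfies $|\kappa_\xi(F)|\le\eta\,w(F)/4$ for every pattern $F$ with $|F|\le D/2$.
\end{prop}

\begin{prop}\label{prop:correct}
Let $G$ be any random graph for which $\xi=(G-\bar q)/\sqrt s$ satisfies the bound of Proposition~\ref{prop:cum}. There are functions $\tilde f_e$ of $G$, with $|\tilde f_e|\le n^{-1/2}$, such that
\[
\E\prod_{e\in F}(\xi_e+\tilde f_e)=0\qquad\text{whenever }1\le|F|\le k .
\]
\end{prop}

These are proved in Sections~\ref{sec:cum} and~\ref{sec:correct}.

\subsection{Step 3: The Adversary}

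Let $Y^*$ be the cluster matrix of $\sigma^1$, and let $p_e=q+(p-q)Y_e^*$. With fresh independent uniform variables $U_e\in[0,1]$, define
\begin{align*}
A^0_e&=\ind\{U_e\le\alpha^0_e\},&\alpha^0_e&=p_e+\rho\sqrt s\,(\xi_e+\tilde f_e),\\
\bar A_e&=\ind\{U_e\le\bar\alpha_e\},&\bar\alpha_e&=\bar q+\rho\sqrt s\,\xi_e+\rho^2\sqrt s\,\widetilde T^1_e .
\end{align*}
Both $\alpha_e^0$ and $\bar\alpha_e$ are within $o(s)$ of $\bar q+\rho\sqrt s\xi_e$, so they lie in $[0,1]$.

{\bf (1) $A^0$ is a $k$-wise GSBM.} Since $G$ is independent of $\sigma^1$, Proposition~\ref{prop:correct} gives $\E[\prod_{e\in F}(A^0_e-p_e)\mid\sigma^1]=0$ for $1\le|F|\le k$. For binary variables this means that, given $\sigma^1$, the $A^0_e$ are $k$-wise independent with means $p_e$.

{\bf (2) The adversary can turn $A^0$ into $\bar A$.} We have $\sqrt sN/\sqrt n=(1+o(1))\Delta$, and so $\sqrt s|\tilde f_e|=o(\Delta)$. Apply \eqref{eq:T} with $u=3\log n$, and use $N\ge C_\eps\log n$. With probability at least $1-1/n$, every pair satisfies $|\sqrt s\,\widetilde T^1_e-2\Delta Y_e^*|\le\eps\Delta/9$. On this event,
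\begin{align*}
(\bar\alpha_e-\alpha^0_e)/\Delta&\le-\tfrac\eps4+\tfrac\eps9+o(1)<0&&\text{if }Y^*_e=0,\\
(\bar\alpha_e-\alpha^0_e)/\Delta&\ge-\tfrac\eps4-\theta+2\rho^2-\tfrac\eps9-o(1)\ge\tfrac\eps4-\tfrac\eps9-o(1)>0&&\text{if }Y^*_e=1 .
\end{align*}
So $\bar A$ is a legal modification of $A^0$. The adversary samples $\bar A$ from its conditional law given $(\sigma^1,A^0)$. It outputs $\bar A$ if this is legal, and $A^0$ otherwise. The observed graph equals $\bar A$ with probability at least $1-1/n$.

{\bf (3) $\bar A$ does not favor $\sigma^1$.} Given $\chi$ and all the labelings, the edges of $\bar A$ are independent. By \eqref{eq:G} their probabilities are
\[
\bar q+\rho^2\sqrt s\Big(\chi_e+\sum_{m=1}^M\widetilde T_e^m\Big).
\]
So the law of $(\bar A,\sigma^1,\dots,\sigma^M)$ is invariant under permutations of the labelings.

Let $\widehat S$ be computed from $\bar A$, and let $S_m$ be its largest intersection with a cluster of $\sigma^m$. All the $|S_m|$ have the same expectation. Two clusters from different labelings share $K^2/n\ge\log^2n$ nodes on average. So with probability at least $1-1/n$, no such pair shares more than $2K/N$ nodes. In that case the Cauchy--Schwarz inequality gives
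\[
\Big(\sum_m|S_m|\Big)^2\le K\sum_{m,m'}|S_m\cap S_{m'}|\le K^2\Big(M+\frac{2M^2}{N}\Big).
\]
For the observed graph, the expected overlap with a true cluster is therefore at most $K(\sqrt{1/M+2/N}+2/n)\le2K/\sqrt{\log n}$. This proves the theorem, given the two propositions.

\subsection{Proof of Proposition~\ref{prop:cum}}\label{sec:cum}

Let $X_e=\chi_e+\sum_{m\ge2}T^m_e$, and let $\widetilde X$ be the version with $\widetilde T$. By \eqref{eq:G}, $\kappa_\xi(F)=\rho^{|F|}\kappa_{\widetilde X}(F)$. All entries of $X$ and $\widetilde X$ are bounded by $n^2$. By \eqref{eq:cum}, truncation changes $\kappa_X(F)$ by at most $n^{O(D)}\exp(-D^2)\le\eta w(F)/8$. It suffices to prove $|\kappa_X(F)|\le\eta w(F)/8$.

Put $y_{ij}=\sum_{m\ge2}y^m_{ij}$, and call $(\sigma_i^2,\dots,\sigma_i^M)$ the label of $i$. The first two identities in \eqref{eq:kernel} hold for $y$ as well. Consider a product of factors $y_{ij}$ over the edges of a multigraph, with loops allowed. It has three properties.
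\begin{itemize}
\item[(a)] Its mean is zero if some node has degree one.
\item[(b)] Its mean is unchanged if a path whose interior nodes have degree two is replaced by a single edge.
\item[(c)] If it has $j$ edges and cycle rank $\beta$, its mean is at most $D^jN^\beta$ in absolute value. To see this, bound the factors outside a spanning forest by $MN$, and average out the leaves of the forest one at a time, at a cost of $2M\le D$ each.
\end{itemize}

{\bf (1) Expansion.} We have $X_e=2y_e/\sqrt n+\sum_gL_{eg}\chi_g$. Here $L_{ee}=1$, $L_{eg}=-y_{e\triangle g}/n$ if the pairs $e$ and $g$ share exactly one node, and $L_{eg}=0$ otherwise. By the law of total cumulance~\cite{Br}, $\kappa_X(F)$ is a sum over partitions of $F$ into blocks. Each partition contributes the joint cumulant, over the labels, of the conditional cumulants of its blocks.

The conditional cumulant of a block $\{e\}$ is $2y_e/\sqrt n$. We call this term a \emph{monomer}. For a block $B$ of size $j\ge2$ it is
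\[
\kappa_j\sum_g\prod_{e\in B}L_{eg},
\]
where $\kappa_j$ is the $j$th cumulant of $\chi_g$, so that $|\kappa_j|\le j^js^{-(j-2)/2}$. We call $g$ the \emph{carrier} of a term. For two adjacent edges $iu$ and $iu'$ the sum equals
\begin{equation}\label{eq:dimer}
-\Big(1+\frac3n\Big)\frac{y_{uu'}}{n}+\frac{y_{iu}y_{iu'}}{n^2}+\sum_{a\notin\{i,u,u'\}}\frac{y_{ua}y_{u'a}-y_{uu'}}{n^2}.
\end{equation}
We call the first term a \emph{dimer centered at $i$}. The second term has carrier $uu'$, and the summands in the third have carriers $ia$. Every term other than a monomer or a dimer is called \emph{irregular}. By multilinearity, we may sum over all choices of a partition and one term for each block.

{\bf (2) There are few irregular terms.} Fix the irregular terms. Let $x$ be the sum of $|B|-2$ over their blocks. Let $h$ be the number of them whose carrier is not in their own block. Add these $h$ carriers to $F$ as new, possibly parallel, edges. This gives a multigraph $F^+$ with, say, $\nu$ nodes outside $V(F)$. Each carrier has at most one such outer node, since it meets every edge of its block.

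The joint cumulant vanishes in each of the following cases.
\begin{itemize}
\item $F^+$ is disconnected. Different components then use independent labels.
\item An outer node lies on only one carrier, and the block of that carrier has size two. The term is then a summand in \eqref{eq:dimer}, which has mean zero in the label of $a$.
\item A leaf of $F$ lies on no carrier of an irregular term. Then (a) applies.
\end{itemize}
We discard these cases. Write $\beta=\beta(F)$ and $c=c(F)$, and put
\[
z:=\beta(F^+)-\beta=h-\nu-(c-1)\ge0,\qquad Q:=\beta+(c-1)+z+x .
\]
Excluding the second case gives $\nu\le x+h/2$, so $h\le2(z+c-1+x)\le2Q$. Hence there are at most $h+x\le3Q$ irregular terms, and their blocks contain at most $7Q$ edges. Excluding the third case, $F$ has at most $6Q$ leaves.

{\bf (3) Cancellation along paths.} Call a node of $F$ \emph{special} if its degree is not two, if it lies on the block or carrier of an irregular term, or if it is the smallest node of its component. Since $\sum_u(\deg_Fu-2)=2(\beta-c)$, the special nodes have total degree $O(Q+1)$.

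A \emph{skeleton} consists of the irregular terms and the dimers centered at special nodes. Given the skeleton, cut the remaining edges of $F$ at the special nodes. This leaves $O(Q+1)$ paths, possibly closed, and each is tiled freely by monomers and dimers.

The labels of the interior nodes of a path occur only in its own tiles. By (a), a partition in \eqref{eq:cum} contributes only if it keeps all tiles of each path together. By (b), the tiles of a path from $u$ to $u'$ can then be replaced by the single variable $y_{uu'}$, whatever the tiling. For a path with $j$ edges, the coefficients of the tilings add up to $n^{-j/2}\omega_j$, where
\[
\omega_0=1,\qquad\omega_1=2,\qquad\omega_j=2\omega_{j-1}-(1+3/n)\,\omega_{j-2}.
\]
The characteristic roots are $1\pm\sqrt{-3/n}$. Therefore
\[
|\omega_j|\le(j+1)(1+3/n)^{j/2}\le D\qquad(j\le D/2).
\]
This is where the constant $2$ enters. With a larger planting strength, $\omega_j$ would grow exponentially.

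{\bf (4) Summing over skeletons.} After this replacement, we have the joint cumulant of $O(Q+1)$ variables. Expand each difference in \eqref{eq:dimer} into its two monomials. The factors $y$ then form a multigraph $\mathcal Y$ with $O(Q+1)$ edges.

Each edge of $\mathcal Y$ corresponds to a walk in $F^+$ with the same endpoints. This walk is a path from part (3), the two edges $iu,iu'$ of a block, or an edge of a block together with its carrier. Each walk contains an edge of $F$ that is on no other walk. So the cycle space of $\mathcal Y$ embeds in that of $F^+$, and $\beta(\mathcal Y)\le\beta+z$. If $\beta+z=0$, then $\mathcal Y$ is a forest and the cumulant vanishes by (a). Otherwise $Q\ge1$, and by \eqref{eq:cum} and (c) the cumulant is at most $D^{O(Q)}N^{\beta+z}$ in absolute value.

An irregular term on $j$ edges has a coefficient of size at most $j^jn^{-j/2}d^{-(j-2)/2}$, with a further factor $1/n$ if its carrier is not in its block. For given $z$ and $x$ there are $D^{O(Q)}$ skeletons up to the names of the outer nodes, and each has at most $n^\nu$ namings. Since $\nu-h=1-c-z$, these skeletons contribute at most
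\[
D^{O(Q)}\,n^{-|F|/2}\,n^{1-c}\,N^{\beta}\,(N/n)^{z}\,d^{-x/2}.
\]
We also have $w(F)\ge n^{-|F|/2}R^\beta(\Lambda/n)^{c-1}D^{-54Q}$. So the contribution divided by $w(F)$ is at most
\[
D^{C_0Q}\,(N/R)^\beta\,\Lambda^{1-c}\,(N/n)^z\,d^{-x/2}\le D^{C_0Q}\Lambda^{-Q-5},
\]
where $C_0$ is an absolute constant that does not depend on $C_1$. The inequality uses $N/R=\Lambda^{-6}$, $N/n\le\Lambda^{-6}$, $d^{-1/2}\le\Lambda^{-1}$ and $\beta+z\ge1$.

Fix $C_1=\max\{27,C_0+1\}$. The ratio is then at most $\eta D^{-Q}$, and its sum over $z$ and $x$ is at most $\eta/8$. \qed

\subsection{Proof of Proposition~\ref{prop:correct}}\label{sec:correct}

We add to $\xi$ a polynomial with one free coefficient for each pattern. To first order, each coefficient shifts only the cumulant of its own pattern. The following lemma controls all higher orders.

Call a sequence of patterns $(H_1,\dots,H_m)$ a \emph{cover} of $F$ if it has three properties. Each $H_j$ with $j\ge2$ shares an edge with an earlier one. The union $U=F\cup H_1\cup\dots\cup H_m$ has at most $D/2$ edges. Each $g\in U$ belongs to $m_g\ge2$ of the $m+1$ patterns $F,H_1,\dots,H_m$. Let $\tau=2/\sqrt s$.

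\begin{lem}\label{lem:glue}
For every pattern $F$ and every $m\ge1$, the covers of length $m$ satisfy
\[
\sum_{(H_1,\dots,H_m)}\ \prod_{j=1}^mw(H_j)\prod_{g\in U}\tau^{m_g-2}\le\Lambda^{4(m-1)}w(F).
\]
This remains true if, for one fixed pair $g$, the factor $\tau^{m_g-2}$ is replaced by $n^{(m_g-2)/2}$.
\end{lem}

The lemma is proved in Section~\ref{sec:glue}. Fix a root edge $e(H)$ in each pattern $H$ with $|H|\le k$. For a vector $a$ in the box $\mathcal B=\{a:|a(H)|\le\eta w(H)\text{ for all }|H|\le k\}$, put
\[
f_e=\sum_{H:\,e(H)=e}a(H)\,\xi_{H\setminus e}.
\]
Let $\tilde f_e$ be $f_e$ truncated to $[-n^{-1/2},n^{-1/2}]$.

The products $\chi_S$ form an orthonormal basis for the Erd\H{o}s--R\'enyi law. So the density of $G$ with respect to that law is
\begin{equation}\label{eq:density}
\sum_S\E[\xi_S]\,\chi_S=\sum_{\mathcal K}\prod_{H\in\mathcal K}\kappa_\xi(H)\chi_H ,
\end{equation}
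where $\mathcal K$ ranges over families of edge-disjoint patterns.

{\bf (1) Cumulants before truncation.} We claim that for $|F|\le k$,
\begin{equation}\label{eq:first}
|\kappa_{\xi+f}(F)-\kappa_\xi(F)-a(F)|\le\eta w(F)/4 .
\end{equation}
Take commuting variables $x_e$ with $x_e^2=0$, and put $\Psi=\E\prod_e(1+x_e(\xi_e+f_e))$. Then $\kappa_{\xi+f}(F)$ is the coefficient of $x_F$ in $\log\Psi$. Since $x_e^2=0$,
\[
\Psi=\E\prod_e(1+x_e\xi_e)\prod_H\big(1+a(H)x_{e(H)}\xi_{H\setminus e(H)}\big).
\]

A \emph{piece} is a pattern $H$ of one of two kinds. A \emph{correction piece} has coefficient $a(H)$ and monomial $x_{e(H)}\chi_{H\setminus e(H)}$. A \emph{base piece} has coefficient $\kappa_\xi(H)$ and monomial $\chi_H$. For a list of pieces, let $\phi$ be the expectation of $\prod_e(1+x_e\chi_e)$ times their monomials if the base pieces are edge-disjoint, and let $\phi=0$ otherwise. In particular, $\phi=0$ on lists with a repeated piece.

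By \eqref{eq:density}, $\Psi$ is the sum over all lists of $\phi/m!$ times the coefficients, where $m$ is the length of the list. By the exponential formula, $\log\Psi$ is the same sum over nonempty lists, with $\phi$ replaced by
\[
\phi^c=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\phi(B).
\]
The function $\phi$ factors over edge-disjoint groups of pieces. So $\phi^c=0$ unless the pieces are connected through shared edges.

Consider the coefficient of $x_F$ in one product $\prod_B\phi(B)$. It factors over pairs $g$. Write $\mu_j=\E\chi_g^j$, and let $j_B$ be the exponent of $\chi_g$ in the monomials of $B$. The factor for $g$ comes from $\prod_B(\mu_{j_B}+x_g\mu_{j_B+1})$, multiplied by $x_g$ for each correction piece rooted at $g$. Let $m_g$ be the number of patterns containing $g$ among $F$ and the pieces. If $m_g\ge1$, there are three cases in which the factor can be nonzero.
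\begin{itemize}
\item If $g\notin F$, then $\sum j_B=m_g$. The factor is zero for $m_g=1$, and at most $s^{-(m_g-2)/2}$ otherwise.
\item If $g\in F$ is the root of one correction piece, then $\sum j_B=m_g-2$. The factor is at most $s^{-(m_g-2)/2}$.
\item If $g\in F$ is not a root, then $\sum j_B=m_g-1$. The factor is at most $(m_g-1)s^{-(m_g-2)/2}$.
\end{itemize}
Thus the coefficient vanishes if some $m_g$ equals $1$. Otherwise its absolute value is at most $\prod_{g\in U}\tau^{m_g-2}$.

A nonzero term has at most $k$ correction pieces. Each edge of a base piece must be matched, within its part $B$, by an edge of a correction piece or by one of the variables in $x_F$. So the base pieces have at most $k^2+k$ edges in total. It follows that $m$ and $|U|$ are at most $k^2+2k\le D/2$.

The lists of length one give $a(F)+\kappa_\xi(F)$. Every longer list that contributes is one of at most $m!$ reorderings of a cover of $F$. By Lemma~\ref{lem:glue}, these lists contribute at most
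\[
\sum_{m\ge2}(2D\eta)^m\Lambda^{4(m-1)}w(F)\le\eta w(F)/4 .
\]
This proves \eqref{eq:first}.

{\bf (2) Truncation.} Let $\ell=2k\lceil\log n\rceil$, so that $\ell k\le D/2$. Expand $\E f_e^\ell$ using \eqref{eq:density}. A nonzero term consists of $\ell$ patterns rooted at $e$, followed by base patterns that lie in their union and avoid $e$. Together they form a cover of $\{e\}$ with $m_e=\ell+1$. The expectation of their monomials is at most $\prod_{g\ne e}\tau^{m_g-2}$. The second part of Lemma~\ref{lem:glue} gives
\[
\E f_e^\ell\le n^{-(\ell-1)/2}\sum_{m\ge\ell}\eta^m\Lambda^{4(m-1)}w(\{e\})\le(\Lambda\sqrt n)^{-\ell}.
\]
Hence $\PP(f_e\ne\tilde f_e)\le\Lambda^{-\ell}$. By H\"older's inequality, truncation changes the mean of a product of at most $k$ entries of $\xi+f$ by at most $2(k\Lambda^{-\ell})^{1/2}(2\sqrt n)^k$. By \eqref{eq:cum}, and because $\Lambda\to\infty$, it follows for $|F|\le k$ that
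\begin{equation}\label{eq:second}
|\kappa_{\xi+\tilde f}(F)-\kappa_{\xi+f}(F)|\le n^{O(k)}\Lambda^{-\ell/2}\le\eta w(F)/4 .
\end{equation}

{\bf (3) A fixed point.} The map $a\mapsto a-\kappa_{\xi+\tilde f}$ is continuous. By \eqref{eq:first}, \eqref{eq:second} and the hypothesis on $\kappa_\xi$, it sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point. There $\kappa_{\xi+\tilde f}(F)=0$ for all $|F|\le k$, and so the corresponding moments vanish too. \qed

\subsection{Proof of Lemma~\ref{lem:glue}}\label{sec:glue}

{\bf (1) Reduction to two patterns.} Put $\tau_0=1$, and $\tau_z=\sqrt n\,\tau^{z-1}\ge\tau^z$ for $z\ge1$. We will show that the covers of length two satisfy
\begin{equation}\label{eq:two}
\sum_{(H,H')}w(H)\,w(H')\,\tau_{|F\cap H\cap H'|}\le\Lambda^4w(F).
\end{equation}
Given a cover of length $m$, let $F_j=(H_1\cup\dots\cup H_j)\cap(H_{j+1}\cup\dots\cup H_m\cup F)$. Then $F_1=H_1$, $F_m=F$, and $(F_{j-1},H_j)$ is a cover of $F_j$. Each $g\in U$ lies in $F_{j-1}\cap H_j\cap F_j$ for exactly $m_g-2$ values of $j$. Applying \eqref{eq:two} $m-1$ times proves both statements of the lemma.

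{\bf (2) The main factors.} For a cover $(H,H')$ of $F$, let $Z=F\cap H\cap H'$ and $z=|Z|$. Let $E=U\setminus F$, which is contained in $H\cap H'$. Let $B=V(F)\cap V(H)\cap V(H')$ and $b=|B|$. Call the nodes of $U$ outside $V(F)$ \emph{new}. Suppose there are $\nu$ of them, of which $l$ are leaves. Put
\[
j=c(H)+c(H')-c(F)-1,\qquad x_1=|E|-\nu+j,\qquad x_2=b-1+j .
\]
We have $|H|+|H'|=|F|+z+2|E|$ and $|V(H)|+|V(H')|=|V(F)|+b+2\nu$. Therefore
\begin{equation}\label{eq:ratio}
n^\nu\,\frac{w(H)w(H')\tau^z}{w(F)}=\Lambda^{1-b}\Big(\frac{R^2}{n}\Big)^{x_1}\Big(\frac\Lambda R\Big)^{x_2}\Big(\frac{\tau R}{\sqrt n}\Big)^{z}\,\Phi,
\end{equation}
where $\Phi$ collects the factors $c(\cdot)!$ and $\gamma$. By \eqref{eq:d}, each of the three fractions in parentheses is at most $D^{-18}$.

The exponents are nonnegative. Since $H$ and $H'$ meet, $j\ge c(U)-c(F)$, and so $x_1\ge\beta(U)-\beta(F)\ge0$. Suppose that $c_0$ components of $F$ avoid $B$, and that $c_1$ components of $U$ consist of new nodes. The former are also components of $U$, and each lies in exactly one of $H,H'$.
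\begin{itemize}
\item If $b=0$, then $c_1\ge1$ and $x_2\ge c_1-1$.
\item If $b\ge1$, then $c(U)\ge c_0+c_1+1$ and $c(F)\le c_0+b$, so $x_2\ge c_1$.
\item If $z\ge1$, then two nodes of $B$ are adjacent in $F$. So $c(F)\le c_0+b-1$ and $x_2\ge1$.
\end{itemize}
In the last case, replacing $\tau^z$ by $\tau_z$ turns one product $(\Lambda/R)(\tau R/\sqrt n)$ in \eqref{eq:ratio} into $\Lambda$. In every case, then,
\begin{equation}\label{eq:ratio2}
n^\nu\,\frac{w(H)w(H')\tau_z}{w(F)}\le\Lambda^{2-b}D^{36-18(x_1+x_2+z)}\,\Phi .
\end{equation}

{\bf (3) The factorials.} Let $Q=1+x_1+x_2+z+b+l$. Then $b+c_1\le Q$. Counting the endpoints of $E$ gives
\[
h:=\sum_{u\in B}\deg_Eu+\sum_{u\text{ new}}(\deg_Eu-2)_+=2(|E|-\nu)+l\le2x_1+2b+l .
\]
The contributions to $\Phi$ are bounded as follows.
\begin{itemize}
\item A node of $V(F)\setminus B$ contributes $1$.
\item A new leaf contributes $D^{-18}$. Any other new node $u$ contributes at most $D^{2(\deg_Eu-2)}$.
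\item A node $u\in B$ with $a_u$ edges in $H\setminus H'$ and $a'_u$ edges in $H'\setminus H$ contributes at most $D^{9+2\deg_{E\cup Z}u}\binom{a_u+a'_u}{a_u}^{-1}$.
\item Suppose $a_*$ of the $c_0$ components lie in $H$ and $a_*'$ lie in $H'$. Then $c(H)\le a_*+b+c_1$ and $c(H')\le a'_*+b+c_1$. So the factors $c(\cdot)!$ contribute at most $D^{2Q}\binom{a_*+a'_*}{a_*}^{-1}$.
\end{itemize}
Since $2h+4z\le4Q$, we obtain
\begin{equation}\label{eq:Phi}
\Phi\le D^{9b-18l+6Q}\prod_{u\in B\cup\{*\}}\binom{a_u+a'_u}{a_u}^{-1}.
\end{equation}

{\bf (4) Counting.} Fix $x_1,x_2,z,b,l$. There are at most $D^{b+z}\le D^Q$ choices of $B$ and $Z$.

To describe $E$, cut it at $B$, at the new nodes of degree other than two, and at one node of each remaining cycle. This gives at most $(3h+l)/2+c_1\le3Q$ paths. Number the cut nodes within $\{1,\dots,D\}$, starting with $B$. Each path is described by its two ends and its length, and we pad the list with paths of length zero. So $E$ has at most $D^{9Q}$ shapes. Each shape has at most $n^\nu$ namings of its new nodes, a factor already included in \eqref{eq:ratio2}.

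It remains to divide $F\setminus Z$ between $H$ and $H'$. At a node outside $B$ all edges go the same way. The division is therefore determined by the division of the edges at each node of $B$ and of the $c_0$ components. Summed over these choices, the product of inverse binomials in \eqref{eq:Phi} is at most $D^{b+1}\le D^Q$.

Finally, $\Lambda^{-b}D^{9b}\le D^{-18b}$. The covers with the given five parameters thus contribute at most
\[
\Lambda^2D^{36-18(Q-1)}D^{17Q}\,w(F)=\Lambda^2D^{54-Q}\,w(F)
\]
to \eqref{eq:two}. The sum of $D^{-Q}$ over the five parameters is $D^{-1}(1-1/D)^{-5}\le1$, and $D^{54}\le\Lambda^2$. This proves \eqref{eq:two}. \qed

\section{Proof of Theorem~\ref{thm:largek}}\label{sec:pf3}

Define the \emph{score} of a set $\mathcal E$ of pairs as $\sum_{e\in\mathcal E}(2Y^*_e-1)(A_e-\frac{p+q}{2})$. By Lemma~\ref{lem:mono} it is at least the score computed from $A^0$, whose mean is $|\mathcal E|(p-q)/2$. Apply Lemma~\ref{lem:tail} with $u=20j\log n$, and use $p-q\le v$. For $1\le j\le4h$ and $C'$ large, a fixed set of at least $jh$ pairs has positive score except with probability $n^{-20j}$. So with probability at least $1-n^{-8}$, all sets of the following two types have positive score.
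\begin{itemize}
\item[(i)] The pairs between two disjoint sets of $h$ nodes. There are at most $n^{2h}$ choices.
\item[(ii)] Take a cluster $\mathcal C$, a set $S$ with $|S\triangle\mathcal C|=j\in[1,4h]$, and a partition of $\mathcal C\setminus S$. Take the pairs in $S$ that are not inside a cluster, and the pairs in $\mathcal C$ that are neither inside $S$ nor inside a part. There are at most $n^{2j+1}$ choices. Each contains all pairs between $S\cap\mathcal C$ and $S\triangle\mathcal C$, of which there are at least $4jh$.
\end{itemize}

Call a set of at least $4h$ nodes \emph{solid} if any two disjoint subsets of size $h$ have edge density above $(p+q)/2$ between them. By (i), every cluster is solid. Also, every solid set has fewer than $h$ nodes outside some cluster, which we call its core. Otherwise it could be split into two groups of at least $h$ nodes with no cluster meeting both, contradicting (i).

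Repeatedly select a largest solid set that meets each earlier selection in fewer than $2h$ nodes. Solid sets with different cores always meet in fewer than $2h$ nodes. So each cluster $\mathcal C$ stays available until a set $\widehat S$ with core $\mathcal C$ is selected. Then $|\widehat S|\ge|\mathcal C|$, so $\widehat S$ misses fewer than $h$ nodes of $\mathcal C$, and it excludes every further solid set with that core. We obtain exactly one set $\widehat S_c$ for each cluster, with $|\widehat S_c\triangle\mathcal C_c|<2h$.

Now maximize $\sum_eY_e(A_e-\frac{p+q}2)$ over cluster matrices $Y$ whose clusters $S_c$ satisfy $|S_c\triangle\widehat S_c|\le2h$. The matrix $Y^*$ is feasible. For any other feasible $Y$, the pairs on which $Y$ and $Y^*$ disagree form a disjoint union of sets of type (ii). The objective of $Y^*$ exceeds that of $Y$ by the sum of their scores, which is positive. \qed

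\section{Conclusion}

The condition of Chen, Sanghavi and Xu, with constant $2$, is the statistical limit of semi-random clustering under limited independence, and their convex program attains it. Any robust method that goes below it must use independence of high order.

Several questions remain. Theorems~\ref{thm:converse} and~\ref{thm:largek} do not determine the critical exponent of $k$, and the gap between them widens as the graph becomes sparse. Our constant $2$ requires $n/K$ to be at least of order $\log n$, and the constant for larger clusters may differ. Finally, it is still open whether an efficient robust algorithm can exploit full independence to pass the threshold.

\appendices
\section{Technical Lemmas}

Both lemmas are known for independent variables. They extend to our setting because polynomials of degree at most $k$ have the same expectation under $k$-wise and full independence.

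\begin{lem}[{\cite[Theorem 4.8]{LHY}}]\label{lem:trace}
Let $W$ be a symmetric $n\times n$ matrix with zero diagonal. Suppose its entries above the diagonal are $k$-wise independent, centered, bounded by $1$, and have variance at most $v$. For every positive integer $m\le k/2$,
\[
(\E\operatorname{tr}W^{2m})^{1/(2m)}\le n^{1/m}\big(2\sqrt{nv}+O(\sqrt m)\big).
\]
\end{lem}

\begin{lem}\label{lem:tail}
Let $Z_1,\dots,Z_L$ be $k$-wise independent, centered and bounded by $1$, with variances at most $v$. There is an absolute constant $C''$ such that for $1\le u\le k-2$,
\[
\PP\Big(\Big|\sum_iZ_i\Big|\ge C''(\sqrt{Lvu}+u)\Big)\le\exp(-u).
\]
\end{lem}
\begin{proof}
Take an even $m\in[u,u+2]$. For independent variables, Bernstein's inequality bounds the $L^m$ norm of the sum by $O(\sqrt{Lvm}+m)$. The same bound holds here, and Markov's inequality finishes the proof.
\end{proof}

\end{document}
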